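# Matching Every Safe Mixed-Criticality Scheduler without Budgets: A Tight Speedup Bound for Periodic Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The runtime strategy MEBA of Gu and Easwaran postpones the mode-switch at least as long as any fixed division of the same total budget. We ask whether one strategy can do as well as *every* safe strategy, meaning every deterministic online scheduler that always meets the high-criticality deadlines. We call a safe scheduler *dominant* if, on every job sequence and at every time, it has lost no more low-criticality work than any safe unit-speed scheduler, even one whose budgets were tuned to that sequence.

For periodic implicit-deadline high-criticality tasks of utilization $U\le1$ on a preemptive uniprocessor, we show that the speed threshold for dominance is exactly $4/(4-U)$. At any higher speed, a variant of EDF with no low-criticality budgets and no modes is dominant for every low-criticality workload. At any lower speed, a system of three tasks admits no dominant scheduler. For sporadic implicit-deadline tasks we place the threshold between $4/(4-U)$ and $U/(1-e^{-U})$. For any feasible set of high-criticality jobs with known release times and deadlines, every speed above $3/2$ suffices.

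## I. Introduction

A mixed-criticality (MC) system runs high-criticality (HC) and low-criticality (LC) tasks on one platform. In Vestal's static model [1], each HC task has a worst-case execution time (WCET) $C_i$ and a smaller estimate $C_i^L$. An overrun of $C_i^L$ triggers a mode-switch, after which LC work may be dropped.

Gu and Easwaran [2] observed that $C_i^L$ serves only as a budget. Their dynamic model replaces the individual estimates with one total budget, which the strategy MEBA distributes at runtime. They proved that no fixed division of that total switches mode later than MEBA on any job sequence [2, Lemma 2].

**Motivation.** This comparison holds the total budget and the scheduling policy fixed. Yet the policy matters. A scheduler with good estimates can first run the HC jobs that will finish far below their WCET, and spend the reclaimed time on LC jobs. A scheduler with only WCETs does not know which jobs these are.

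We therefore ask what it costs to give up the estimates when the competitor may use any safe policy and any budgets, including the exact demand of every job. We measure the cost in processor speed.

**Contributions.** All results concern deterministic preemptive scheduling on one processor.

**1) A budget-free runtime strategy (Section III):** We introduce EDF with a Backup Table (EDF-BT). If its table satisfies one family of linear inequalities, EDF-BT is dominant. Its first loss of LC service is then no earlier than any safe competitor's, and its accumulated loss is never larger.

**2) A tight bound for periodic tasks (Sections IV and V-A):** For periodic implicit-deadline HC tasks of utilization $U\le1$, we construct such a table at every speed above $4/(4-U)$. No speed below this value suffices in general.

**3) Other workloads (Section V-B):** Speed $U/(1-e^{-U})$ suffices for sporadic implicit-deadline HC tasks, with processor sharing. Any speed above $3/2$ suffices for feasible HC job sets known in advance. We do not show that these two bounds are tight.

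**4) Service guarantees (Section V-C):** The upper bounds extend to the minimum LC service levels of [2], once the guaranteed work is counted as HC work.

## II. Related Work

Work on supporting LC tasks falls mainly into two groups.

**1)** The first group proves speedup bounds, in the sense of [3], when the $C_i^L$ are given. OCBP has speedup $\varphi\approx1.618$ for finite job sets [4], [5]. EDF-VD has speedup $4/3$ for implicit-deadline task systems [6], and fluid scheduling retains this factor with degraded LC service [7]. These bounds compare whole instances with a clairvoyant scheduler. Agrawal and Baruah [8] also considered comparison with the best non-clairvoyant scheduler. We use that kind of competitor, but compare on each job sequence and withhold the $C_i^L$ from our own scheduler.

**2)** The second group delays or softens the mode-switch at runtime. It includes MEBA [2], shared overrun budgets [9] and per-task mode-switches [10]. To our knowledge, none of these has been shown to match all safe schedulers on every sequence.

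Several of our tools are classical. Keeping a late worst-case schedule in reserve goes back to Chetto and Chetto [11] and to slack stealing [12]. Our table uses water-filling on a polymatroid [13], and Lemma 4 is a version of the optimality condition of proportional fairness [14]. The lower bound uses the usual adversary of non-clairvoyant scheduling [15].

## III. Task and Scheduling Model

### A. Task model

A HC job $k$ has release time $r_k$, deadline $d_k$, WCET $C_k>0$ and actual demand $p_k\le C_k$. Let $T_k=d_k-r_k$ and $u_k=C_k/T_k$. LC jobs have arbitrary release times, deadlines and demands. A *job sequence* is a finite set of such jobs.

A scheduler learns of an LC job and its deadline at its release. It learns the demand of any job only at completion. Jobs execute only within their windows, and a speed-$s$ processor does $s$ units of work per time unit.

The jobs of implicit-deadline HC tasks with total utilization $U\in(0,1]$ satisfy

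$$\sum_{k:\ r_k\le t<d_k}u_k\le U\qquad\text{for all }t. \tag{1}$$

For *periodic* tasks, the HC release times are known in advance, over an arbitrary finite horizon and with arbitrary offsets. For *sporadic* tasks they are revealed online.

**Definition 1 (Safety and Loss).** A scheduler is *safe* if it meets all HC deadlines on every job sequence. On a given sequence, $\mathrm{Loss}_{\mathcal A}(t)$ is the total demand that scheduler $\mathcal A$ leaves unexecuted among LC jobs with deadline at most $t$.

**Definition 2 (Dominance).** A safe speed-$s$ scheduler $\mathcal A$ is *dominant* if $\mathrm{Loss}_{\mathcal A}(t)\le\mathrm{Loss}_{\mathcal B}(t)$ for every safe unit-speed scheduler $\mathcal B$, every job sequence and every $t$.

The competitor $\mathcal B$ may thus be designed for the sequence at hand. We use only that it must survive HC overruns.

A *residual vector at $t$* assigns each HC job a number $q_k\in[0,C_k]$, with $q_k=C_k$ whenever $r_k>t$, such that

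$$\sum_{d_k\le d}q_k\le d-t\qquad\text{for all }d\ge t. \tag{2}$$

In particular, $q_k=0$ if $d_k\le t$.

**Lemma 1.** Let a safe unit-speed scheduler give $y_k$ units of work to HC job $k$ by time $t$. Put $q_k=0$ if $k$ has completed by $t$, and $q_k=C_k-y_k$ otherwise. Then $q$ is a residual vector at $t$.

*Proof.* Raise the demand of every HC job that has not completed, released or not, to its WCET. The schedule up to $t$ is unchanged, and all HC deadlines must still be met. ∎

### B. EDF-BT runtime strategy

We begin with an example.

**Example 1.** Two HC jobs have window $[0,6)$ and WCET 3. An LC job has window $[0,3)$ and demand 2. Suppose one HC job needs only one unit. A unit-speed scheduler that guesses which one can run it first, see it complete, and then safely serve the LC job.

At speed $4/3$ no guess is needed. Keep in reserve a schedule that runs each HC job at rate $2/3$ during $[1.5,6)$. Before the LC deadline, this schedule gives each HC job one unit. Execute these two units first, and then the LC job. It finishes at time 3, and the remaining HC work fits in $[3,6)$.

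**Definition 3 (Backup Table).** An *$s$-table* is a speed-$s$ schedule, with piecewise constant rates, that gives every HC job its WCET within its window and has the following property. If $X_k(t)$ is the work given to $k$ by time $t$, then

$$\sum_{r_k\ge a}\frac{X_k(t)}{C_k}\,q_k\le(s-1)(t-a) \tag{3}$$

for all $a\le t$ and all residual vectors $q$ at $t$.

**EDF-BT Runtime Strategy.**

1. A pending HC job that has received $x_k$ units has virtual deadline $v_k=\sup\{t':X_k(t')\le x_k\}$.
2. An LC job uses its actual deadline, and is discarded at that deadline if unfinished.
3. The earliest deadline has priority, and LC jobs win ties against HC jobs. HC jobs tied at $v$ share the processor in proportion to their table rates just after $v$.

**Theorem 1.** With an $s$-table, EDF-BT at speed $s$ is safe and dominant.

*Proof.* A pending HC job has $r_k\le v_k<d_k$. Let $v(t)$ be the smallest pending virtual deadline at time $t$. It decreases only at a release, and then to a value no smaller than the current time.

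Whenever $v(t)\le t$, every pending LC job has a later deadline. The HC jobs attaining $v(t)$ then run at no less than their table rates, so $v$ advances at rate at least 1. Hence $v(t)\ge t$ always, and no HC job is pending at its deadline. This proves safety.

Write $\mathcal A$ for EDF-BT. Suppose $t$ is the first time at which $\mathrm{Loss}_{\mathcal A}(t)>\mathrm{Loss}_{\mathcal B}(t)$. Then $\mathcal A$ discards an LC job at $t$.

Call a pending job *urgent* if it is an LC job with deadline at most $t$, or a HC job with $v_k<t$. The latter condition is equivalent to $x_k<X_k(t)$. Urgent jobs have priority over all others, and an urgent job has been urgent ever since its release.

Let $[a,t)$ be the maximal interval ending at $t$ throughout which some job is urgent. Every job that is urgent in this interval was released at or after $a$. Let $L$ be the total demand of the LC jobs with windows inside $[a,t]$, and let $\ell_{\mathcal A}$ and $\ell_{\mathcal B}$ be the losses on these jobs. With $y$ and $q$ as in Lemma 1 for $\mathcal B$,

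$$s(t-a)\le L-\ell_{\mathcal A}+\sum_{r_k\ge a}\min\{p_k,X_k(t)\},$$

$$t-a\ge L-\ell_{\mathcal B}+\sum_{r_k\ge a}y_k .$$

Each HC job satisfies

$$\min\{p_k,X_k(t)\}-y_k\le \frac{X_k(t)}{C_k}\,q_k .$$

Indeed, if $\mathcal B$ has completed $k$, the left side is at most 0. Otherwise $q_k=C_k-y_k$, and the inequality follows from $X_k(t)\le C_k$. Subtracting the two work bounds and applying (3) gives $\ell_{\mathcal A}\le\ell_{\mathcal B}$.

An LC job released before $a$ with deadline in $(a,t]$ is not urgent at $a$, so $\mathcal A$ has completed it. Therefore

$$\mathrm{Loss}_{\mathcal A}(t)=\mathrm{Loss}_{\mathcal A}(a)+\ell_{\mathcal A}\le\mathrm{Loss}_{\mathcal B}(a)+\ell_{\mathcal B}\le\mathrm{Loss}_{\mathcal B}(t),$$

a contradiction. ∎

## IV. Determination of the Backup Table

### A. From plans to tables

We first decide which fraction of each job should be covered by each time.

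**Definition 4 (Plan).** An *$S$-plan* consists of nondecreasing functions $\theta_k:\mathbb R\to[0,1]$, with $\theta_k(t)=0$ for $t\le r_k$ and $\theta_k(t)=1$ for $t\ge d_k$, such that:

- **(P1)** $\sum_{d_k\le d}(1-\theta_k(t))C_k\le S(d-t)$ for all $t\le d$.
- **(P2)** $\sum_{r_k\ge a}\theta_k(t)q_k\le(S-1)(t-a)$ for all $a\le t$ and all residual vectors $q$ at $t$.

**Lemma 2.** Let $N\ge1$ be an integer and $s=(1+1/N)S$. An $S$-plan for $n$ jobs yields an $s$-table that runs one job at a time and has at most $2Nn$ execution segments.

*Proof.* Cut job $k$ into $N$ slices of size $C_k/N$ and deadline $d_k$. Release slice $l$ at

$$a_{k,l}=\inf\{t:\theta_k(t)\ge l/(N+1)\},$$

and schedule the slices by EDF at speed $s$. This produces at most two segments per slice in total.

If $t<a$, a slice released at or after $a$ has $l>(N+1)\theta_k(t)$. Job $k$ has at most $(N+1)(1-\theta_k(t))$ such slices. By (P1), letting $t\uparrow a$, the slices with windows inside $[a,d]$ have total size at most $s(d-a)$. This is the standard demand condition under which EDF meets all deadlines.

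Only slices released before $t$ contribute to $X_k(t)$, so $X_k(t)/C_k\le(1+1/N)\theta_k(t)$. Now (P2) gives (3), because $(1+1/N)(S-1)\le s-1$. ∎

**Runtime complexity.** With this table, no two pending HC jobs have the same virtual deadline, so no sharing occurs. EDF-BT is invoked at releases, completions, LC deadlines and segment ends. It is also invoked when a virtual deadline reaches an LC deadline, which happens at most once per LC job. Hence there are $O(N)$ events per HC job and $O(1)$ per LC job, amortized. A heap handles each in logarithmic time.

### B. A water-filling plan

Assume that the HC jobs are known and satisfy (1). Put $S=4/(4-U)$, so that

$$\frac1S=1-\frac U4,\qquad \frac{SU}4=S-1\le\frac13 . \tag{4}$$

Fix $t$ and consider the jobs with $\delta_k:=d_k-t>0$. Such a job is *current* if $r_k\le t$ and *future* otherwise. Its *claim* at level $w\in[0,\infty]$ is

$$\zeta_k(w)=\begin{cases}u_kw&\text{if $k$ is current},\\ u_k\min\{w,T_k\}&\text{if $k$ is future}.\end{cases}$$

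Raise a common level from 0. For each $D$ among the $\delta_k$, the prefix $\{k:\delta_k\le D\}$ becomes *tight* when its claims sum to $D$. At that moment, freeze its unfrozen jobs at the present level, and continue with the others.

Let $w_k=w_k(t)>0$ be the final level of $k$, and let $z_k=\zeta_k(w_k)$. A job that is never frozen is a future job and has $w_k=\infty$. By construction:

- **(W1)** $w_k$ is a nondecreasing function of $\delta_k$.
- **(W2)** $\sum_{\delta_k\le D}z_k\le D$ for all $D\ge0$.
- **(W3)** For finite $w$, the set $\{k:w_k\le w\}$ is empty or a tight prefix.

For a current job, define

$$\theta_k(t)=\min\left\{1,\ \frac{S\,(t-r_k)}{4\,w_k(t)}\right\}. \tag{5}$$

The next three lemmas show that this is an $S$-plan.

**Lemma 3.** The level $w_k(t)$ is nonincreasing for $t<d_k$. Hence $\theta_k$ is nondecreasing.

*Proof.* For finite $w$, we claim that $w_k(t)\le w$ exactly when every $b\in[t,d_k)$ has a deadline $d\ge d_k$ with

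$$\sum_{b<d_i\le d}\zeta_i(w)\ge d-b. \tag{6}$$

If $w_k\le w$, let $d$ be the deadline ending the tight prefix $\{i:w_i\le w_k\}$. By (W2), the $z_i$ with $b<d_i\le d$ sum to at least $d-b$. This gives (6).

If $w_k>w$, let $b$ be the deadline ending $\{i:w_i\le w\}$, or $b=t$ if this set is empty. Then (6) would make the prefix ending at $d$ tight at level $w$ and freeze $k$. So (6) fails, and the claim follows.

As $t$ grows, the range of $b$ shrinks and the functions $\zeta_i$ can only increase. The condition therefore persists. ∎

The proof also shows that $b$ need only range over $t$ and the deadlines. With $w=S(N+1)(t-r_k)/(4l)$, each instance of (6) is a monotone, piecewise linear condition on $t$. The slice release times of Lemma 2 can thus be computed in time polynomial in $n$ and $N$.

**Lemma 4.** If $g\ge0$ and $\sum_{\delta_k\le D}g_k\le D$ for all $D\ge0$, then

$$\sum_k\frac{g_k-z_k}{w_k}\le0. \tag{7}$$

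Consequently, (5) satisfies (P2).

*Proof.* Write $1/w_k=\int_0^\infty\mathbf 1[w_k\le w]\,w^{-2}\,dw$. By (W3), $\sum_{w_k\le w}(g_k-z_k)\le0$ for every finite $w$. Integration gives (7).

Apply (7) to a residual vector $q$. Future jobs have $q_k=C_k\ge z_k$, so

$$\sum_{\text{current}}\frac{q_k}{w_k}\le\sum_{\text{current}}\frac{z_k}{w_k}=\sum_{\text{current}}u_k\le U.$$

Only current jobs contribute to (P2), and those with $r_k\ge a$ have $\theta_k(t)\le S(t-a)/(4w_k)$. The sum in (P2) is therefore at most $SU(t-a)/4=(S-1)(t-a)$. ∎

**Lemma 5.** The functions (5) satisfy (P1).

The proof is a charging argument, given in Appendix A.

## V. Speedup Bounds

### A. Periodic tasks

**Theorem 2.** Let $0<U\le1$ and $S=4/(4-U)$.

**(a)** For periodic implicit-deadline HC tasks of utilization $U$, and more generally for any known HC job set satisfying (1), EDF-BT has a table with which it is dominant at any given speed $s>S$.

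**(b)** There is an implicit-deadline system, with two HC tasks of total utilization $U$ and one LC task, that has no dominant scheduler at any speed $s<S$. This holds for both periodic and sporadic releases.

*Proof.* For (a), choose $N$ with $(1+1/N)S\le s$ and combine Lemmas 2–5 with Theorem 1. A table for one speed remains a table for any higher speed.

For (b), put $t_0=1-U/2$ and $\lambda=(2-U)/(4-U)$. Each HC task has period 1 and WCET $U/2$. The LC task has period $t_0$ and demand $\ell=t_0-\lambda U/2$. Consider one job of each task, released at time 0.

Direct calculation gives $St_0-\ell=\lambda U=U-S(1-t_0)$. For $s<S$ it follows that

$$st_0-\ell<\lambda U<U-s(1-t_0).$$

Run a safe speed-$s$ scheduler $\mathcal A$ with both HC demands at their WCET. Safety requires at least $U-s(1-t_0)$ units of HC work by time $t_0$. So at some $t_1<t_0$, the HC work done lies strictly between $st_0-\ell$ and $\lambda U$. The LC job can then no longer finish.

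At time $t_1$, some HC job $j$ has received less than $\lambda U/2$. Change its demand to $\lambda U/2$. The run of $\mathcal A$ up to $t_1$ is unchanged, so $\mathcal A$ still loses LC work.

Let $\mathcal B$ run $j$ first, with budget $\lambda U/2$. If $j$ completes within this budget, $\mathcal B$ serves LC work until $t_0$, and then has $1-t_0=U/2$ time for the other HC job. In every other situation it runs only HC jobs, by EDF. This unit-speed scheduler is safe, and it loses nothing on the modified sequence. ∎

For $U=1$, this system is Example 1 with time rescaled.

### B. Sporadic tasks and arbitrary deadlines

Water-filling uses future release times. For sporadic tasks we use a table in which $X_k$ depends only on job $k$ and on $U$.

**Theorem 3.** For sporadic implicit-deadline HC tasks of utilization $U\in(0,1]$, EDF-BT with processor sharing has a table with which it is dominant at speed $s=U/(1-e^{-U})$.

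*Proof.* Put $\kappa=s/U>1$. The table runs job $k$ at rate $\kappa u_k$ during the last $T_k/\kappa$ time units of its window. By (1), the total rate is at most $s$. Since $X_k$ is known at time $r_k$, EDF-BT can be run online.

Fix $a<t$ and put $\Delta=t-a$. A current job with $r_k\ge a$ has $T_k\le\Delta+\delta_k$, so

$$\frac{X_k(t)}{C_k}\le \psi(\delta_k),\qquad \psi(\delta):=\max\left\{0,\ 1-\frac{\kappa\delta}{\Delta+\delta}\right\}.$$

Lay out the $q_k$ as consecutive intervals from 0, in deadline order. By (2), the interval of job $k$ ends by $\delta_k$. Since $\psi$ is nonincreasing, the left side of (3) is at most

$$\int_0^\infty \psi(\delta)\,d\delta=\Delta\left(\kappa\ln\frac\kappa{\kappa-1}-1\right)=(s-1)\Delta .$$

The last step uses $\kappa/(\kappa-1)=e^U$. Theorem 1 now applies. ∎

**Theorem 4.** Let the HC jobs be known in advance, with arbitrary windows, and feasible at unit speed with their WCETs. Then a $3/2$-plan exists. Hence EDF-BT has a table with which it is dominant at any given speed above $3/2$.

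The proof is in Appendix A.

### C. Minimum service for LC tasks

In [2], each job of LC task $\tau_i$ is guaranteed a budget $\alpha_iC_i$. The guaranteed utilization is $\alpha^*U_L=\sum_{\text{LC}}\alpha_iC_i/T_i$. Extend the meaning of *safe* so that each such job, of demand $p\le C_i$, must receive at least $\min\{p,\alpha_iC_i\}$.

**Corollary 1.** Consider implicit-deadline tasks with HC utilization $U_H$, and let $U=U_H+\alpha^*U_L\le1$. With safety so extended, Theorem 2(a) holds if all tasks are periodic, and Theorem 3 holds if they are sporadic.

*Proof.* As in the mapping of [2], split each LC job with $\alpha_i>0$ into a HC part with WCET $\alpha_iC_i$ and an LC part. Both have the original window, and time given to either is spent on the original job. Both parts complete when the job does. The HC part also completes when it exhausts its WCET. Safety of EDF-BT then provides the guarantee.

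After the run, let $p'$ be the work given to the HC part. The run coincides with that of EDF-BT on parts with demands $p'$ and $p-p'$.

In the competitor's schedule, attribute the first $p'$ units of the job to the HC part. If that part is unfinished after $y$ units, so is the job, and the competitor may still owe it $\alpha_iC_i-y$ units. Lemma 1 therefore holds for the split sequence. Splitting changes neither scheduler's loss, so the proof of Theorem 1 applies. ∎

## VI. Evaluation

Our comparison with earlier work is analytical. Suppose some non-clairvoyant algorithm correctly schedules a static-model job set at unit speed. That algorithm survives all HC overruns, and loses nothing when no job exceeds its LC estimate. At the speeds above, EDF-BT is therefore also correct for the job set, without reading those estimates. This is a guarantee about the scheduler and does not provide a schedulability test.

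The closest published guarantee that we know for arbitrary LC jobs is that of OCBP. It succeeds when the LC-mode and HC-mode loads satisfy $\ell_{LO}^2+\ell_{HI}\le1$ [5]. For loads 1 and $U$, this condition requires speed $(U+\sqrt{U^2+4})/2$.

**Table I. Speed bounds as a function of HC utilization**

| $U$ | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|
| OCBP load bound, $C_i^L$ given | 1.105 | 1.220 | 1.344 | 1.477 | 1.618 |
| Sporadic, no $C_i^L$ (sufficient) | 1.103 | 1.213 | 1.330 | 1.453 | 1.582 |
| Periodic, no $C_i^L$ (exact threshold) | 1.053 | 1.111 | 1.176 | 1.250 | 1.333 |

The OCBP bound also holds against a clairvoyant competitor, and there $\varphi$ cannot be improved [4]. Our smaller factors rely on the competitor having to be safe.

Theorem 2 is also distinct from the $4/3$ bound for EDF-VD [6]. That bound assumes per-task budgets whose utilization, together with that of the LC tasks, fits on the processor. It gives no LC guarantee on sequences that exceed those budgets.

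## VII. Conclusion

For periodic implicit-deadline HC tasks, the freedom to choose LC budgets and a safe policy separately for each job sequence is worth exactly a speed factor of $4/(4-U)$ in the worst case. Above that speed, one scheduler that knows only the WCETs matches all such choices at once.

We have not determined the threshold for sporadic tasks, which at $U=1$ lies in $[4/3,\ e/(e-1)]$. Nor have we determined it for arbitrary known job sets, where it lies in $[4/3,\ 3/2]$.

## References

[1] S. Vestal, "Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance," RTSS, 2007.

[2] X. Gu and A. Easwaran, "Dynamic budget management with service guarantees for mixed-criticality systems," RTSS, 2016; arXiv:2003.08364.

[3] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," J. ACM, 2000.

[4] S. Baruah et al., "Scheduling real-time mixed-criticality jobs," IEEE Trans. Computers, 2012.

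[5] H. Li and S. Baruah, "Load-based schedulability analysis of certifiable mixed-criticality systems," EMSOFT, 2010.

[6] S. Baruah et al., "The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems," ECRTS, 2012.

[7] S. Baruah, A. Burns and Z. Guo, "Scheduling mixed-criticality systems to guarantee some service under all non-erroneous behaviors," ECRTS, 2016.

[8] K. Agrawal and S. Baruah, "Intractability issues in mixed-criticality scheduling," ECRTS, 2018.

[9] B. Hu, K. Huang, P. Huang, L. Thiele and A. Knoll, "On-the-fly fast overrun budgeting for mixed-criticality systems," EMSOFT, 2016.

[10] G. Chen et al., "Utilization-based scheduling of flexible mixed-criticality real-time tasks," arXiv:1711.00100.

[11] H. Chetto and M. Chetto, "Some results of the earliest deadline scheduling algorithm," IEEE Trans. Software Engineering, 1989.

[12] J. Lehoczky and S. Ramos-Thuel, "An optimal algorithm for scheduling soft-aperiodic tasks in fixed-priority preemptive systems," RTSS, 1992.

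[13] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," Math. Oper. Res., 1980.

[14] F. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," J. Oper. Res. Soc., 1998.

[15] R. Motwani, S. Phillips and E. Torng, "Nonclairvoyant scheduling," Theoret. Comput. Sci., 1994.

## Appendix A: Proofs

### Proof of Lemma 5

Fix $t$ and $D>0$, and put $h_k=(1-\theta_k(t))C_k$. We must show that $\sum_{\delta_k\le D}h_k\le SD$.

**Charges.** Let $f_k=u_k\delta_k$ for current jobs and $f_k=C_k$ for future jobs. Integrating (1) gives

$$\sum_{\delta_k\le D'}f_k\le UD'\qquad\text{for all }D'\ge0. \tag{8}$$

Let $\eta_k=f_k/w_k$ for current jobs and $\eta_k=(f_k-Uz_k)/w_k$ for future jobs. All $\eta_k$ are nonnegative. Applying (7) to $g=f/U$ gives

$$\sum_k\eta_k\le U\sum_{\text{current}}u_k\le U^2.$$

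Define the charge

$$\chi_k=\frac{z_k}S+\frac{f_k}2+\frac{SD}{16}\,\eta_k .$$

By (W2), (8) and (4),

$$\sum_{\delta_k\le D}\chi_k\le D\left(\frac1S+\frac U2+\frac{SU^2}{16}\right)=\frac DS\left(1+\frac{SU}4\right)^2=SD. \tag{9}$$

**Current jobs.** Let $\rho_k=t-r_k$ and $c=S/(4w_k)$. For any $x\ge0$ we have $(1-c\rho_k)(c\rho_k+cx)\le(1+cx)^2/4$. Hence

$$(1-\theta_k)(\rho_k+x)\le\frac{w_k}S+\frac x2+\frac{Sx^2}{16w_k}, \tag{10}$$

which is also valid when $\theta_k=1$. Taking $x=\delta_k\le D$ and multiplying by $u_k$ gives $h_k\le\chi_k$.

**Future jobs.** A future job with $\delta_k\le D$ has $h_k=f_k$ and $T_k\le D$. If $w_k\ge T_k$, then $z_k=f_k$, and $h_k\le\chi_k$ because $1/S\ge3/4$. Otherwise put $\beta=4w_k/(ST_k)$. Then

$$\frac{\chi_k}{f_k}\ge\frac\beta4+\frac12+\frac1{4\beta}-\frac{SU}{16}\ge\frac14\left(\beta+\frac1\beta\right)+\frac5{12}.$$

This is at least 1 when $\beta\ge9/5$.

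Call a future job with $\delta_k\le D$ *squeezed* if $w_k<\frac9{20}ST_k$. All other jobs with $\delta_k\le D$ satisfy $h_k\le\chi_k$. If no job is squeezed, (9) completes the proof.

**The squeezed prefix.** Otherwise, let $w$ be the largest level of a squeezed job. Let the tight prefix $\{k:w_k\le w\}$ end at distance $D_1$ from $t$. Put $D_0=\min\{D,D_1\}$ and $P=\{k:\delta_k\le D_0\}$. Then $P$ contains every squeezed job, all its levels are at most $w$, and

$$w\le\tfrac9{20}SD_0 . \tag{11}$$

Either $D_0=D$ or $P$ is tight. In both cases $\sum_{D_0<\delta_k\le D}z_k\le D-D_0$, so (9) remains true with $\sum_Pz_k$ replaced by $D_0$. Writing $F=\sum_Pf_k$, it therefore suffices to show that

$$\sum_P(h_k-f_k)\le\frac{D_0}S-\frac F2+\frac{SD}{16}\sum_P\eta_k . \tag{12}$$

Number the current jobs of $P$ as $1,\dots,m$ in deadline order, and let $W=\sum_{j=1}^m u_jw_j$. By (W2), the future jobs of $P$ claim at most $D_0-W$. Thus

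$$w\sum_P\eta_k\ge F-U(D_0-W).$$

By (11), $SD/(16w)\ge5/36$. Using (4), the right side of (12) is therefore at least

$$D_0\left(1-\frac{3U}4\right)+\frac{13}{36}(UD_0-F)+\frac5{36}UW, \tag{13}$$

and the middle term is nonnegative by (8).

Only current jobs contribute to the left side of (12). Let $Z_j=\sum_{i\le j}u_iw_i$. Then $Z_j\le\delta_j$ by (W2), and $Z_j\le Uw_j$ by (W1). Applying (10) with $x=Z_j$, and then $SU/16\le1/12$, gives

$$\begin{aligned}
h_j-f_j&=u_j\big[(1-\theta_j)\rho_j-\theta_j\delta_j\big]\\
&\le u_j\big[(1-\theta_j)(\rho_j+Z_j)-Z_j\big]\\
&\le u_j\left[\frac{w_j}S-\frac5{12}Z_j\right].
\end{aligned}$$

Let $V_i=\sum_{j=i}^m u_j\le U$. Summing and exchanging the order of summation, we get

$$\sum_P(h_k-f_k)-\frac5{36}UW\le\sum_{i=1}^mu_iw_i\left(1-\frac{7U}{18}-\frac5{12}V_i\right).$$

The last factor is positive and decreasing in $V_i$ on $[0,U]$. The sum is therefore at most

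$$w\int_0^U\left(1-\frac{7U}{18}-\frac{5v}{12}\right)dv=wU\left(1-\frac{43U}{72}\right)\le D_0\,\frac{U(72-43U)}{40(4-U)},$$

where the last step uses (11).

By (13), it remains to check that this is at most $D_0(1-3U/4)$. That is equivalent to $73U^2-232U+160\ge0$. This polynomial decreases on $[0,1]$ and equals 1 at $U=1$. ∎

### Proof of Theorem 4

Number the jobs $1,\dots,n$ by release time. Fix a feasible unit-speed schedule of their WCETs, and let $E_k(t)$ be the work it gives job $k$ by time $t$. Define

$$G_k(t,d)=\sum_{i\ge k,\ d_i\le d}E_i(t)-(d-t),\qquad R_k(t)=\max_{d\ge t}G_k(t,d),$$

so that $R_{n+1}=0$. Put $K_k=R_k-R_{k+1}\in[0,E_k]$ and

$$\theta_k=\frac{E_k+K_k}{2C_k}.$$

Let $m_k$ be the largest maximizer of $G_k(t,\cdot)$. Since $G_k-G_{k+1}$ is nondecreasing in $d$, we have $m_k\ge m_{k+1}$.

**Monotonicity.** Clearly $\theta_k=0$ for $t\le r_k$ and $\theta_k=1$ for $t\ge d_k$. For $t<d_k$, we have $K_k=(E_k-\Gamma^+)^+$, where $x^+=\max\{x,0\}$ and

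$$\Gamma(t)=\max_{t\le d\le d_k}\ \min_{d'\ge d_k}\Big[d'-d-\sum_{i>k,\ d<d_i\le d'}E_i(t)\Big].$$

The function $\Gamma$ is nonincreasing, so $\theta_k$ is nondecreasing.

**Property (P1).** We have

$$(1-\theta_i)C_i=(C_i-E_i)+\tfrac12(E_i-K_i).$$

Feasibility gives $\sum_{d_i\le d}(C_i-E_i)\le d-t$. It suffices to prove the same bound for $\sum_{d_i\le d}(E_i-K_i)$.

If this sum is nonzero, let $k$ be the first index with $d_k\le d$ and $K_k<E_k$. Then $m_{k+1}<d_k$. Every $i>k$ with $d_i>d$ thus has $m_i<d_i$, and hence $K_i=0$. Since $\sum_{i\ge k}K_i=R_k$,

$$\sum_{d_i\le d}(E_i-K_i)=\sum_{i\ge k,\ d_i\le d}E_i-R_k\le d-t .$$

**Property (P2).** The jobs released at or after $a$ are those with $i\ge k$, for some $k$. Each satisfies $2\theta_iq_i\le\min\{E_i,q_i\}+K_i$. Applying (2) with $d=m_k$ gives

$$2\sum_{i\ge k}\theta_iq_i\le(m_k-t)+\sum_{i\ge k,\ d_i>m_k}E_i+R_k=\sum_{i\ge k}E_i\le t-a .$$

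Thus $\theta$ is a $3/2$-plan, and Lemma 2 and Theorem 1 complete the proof. ∎
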